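# A Short Proof of the Six-Element Series-Parallel Synthesis Theorem for Bicubic Admittances with a Pole at the Origin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a bicubic admittance with positive coefficients whose only pole or zero on the imaginary axis, infinity included, is a simple pole at the origin. Wang, Chen, and Liu determined when it is realizable by a series-parallel damper-spring-inerter circuit with at most six elements. Their answer consists of a regularity condition and one condition for each of nineteen configurations. This paper gives a short, self-contained proof of that characterization. Every configuration receives a necessary and sufficient condition and element values, written in factored form rather than as the original expanded polynomials. Three polynomial identities replace the fifteen separate eliminations of the original proof. An additional argument shows that eleven configurations suffice.

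*Keywords:* Circuit synthesis, positive-real function, inerter, series-parallel circuit, regular function.

## 1 Introduction

Passive circuit synthesis asks which rational functions are admittances of circuits of a prescribed kind. Since the introduction of the inerter [1], the electrical theory has applied equally to mechanical circuits of dampers, springs, and inerters. The Bott-Duffin procedure [2] realizes every positive-real function by a series-parallel circuit, but often with more elements than necessary. This is costly in mechanical devices, so exact criteria for realizability with few elements are of interest.

For biquadratic functions, Jiang and Smith [3] introduced regularity and classified the five-element realizations. Those with three reactive elements had been studied by Ladenheim [4]. Hughes [5] treated series-parallel circuits with at most three reactive elements and any number of dampers. For bicubic admittances with a pole at the origin, which describe struts with static stiffness, Wang and Ji [6] solved the five-element problem. Wang, Chen, and Liu [7, Theorem 3] solved the six-element series-parallel problem, where circuits with four reactive elements also occur.

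The proof in [7] imports the results of [3, 4] and finds fifteen further configurations using graph conditions, resultants, and enumeration. Most of its length goes into solving a separate system of seven or nine nonlinear equations for each of them.

The proof given here (Theorem 1) rests on two observations.

- Six of the fifteen configurations are the six ways of deleting two out of four optional elements from a single circuit. Completing a square treats them all at once.
- The other nine are connections of two blocks that share a pole. The denominators of the blocks must then divide a known polynomial. For the seven series connections, what remains is a linear equation.

No resultant or graph criterion is needed, and the required part of [3, 4] is proved directly. Theorem 2, which is not used for Theorem 1, then removes eight of the nineteen configurations.

Several ingredients are due to others. The list of configurations is that of [7], where poles and zeros on the imaginary axis are also used to discard candidates. The transformation in Lemma 1 goes back to Zobel [8] and appears in [3, 5, 7]. Regularity, its preservation by dampers, and the statements of Lemmas 4 and 5 come from [3, 4]. Varying a nonminimal circuit until an element disappears is the method of [5], and Theorem 2 uses the zero-shifting step of Brune [9].

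Throughout, a circuit is a one-port series-parallel damper-spring-inerter circuit with positive element values.

## 2 Notations

Following [10], write $F:G=FG/(F+G)$. The *stiffness* of a circuit is $s$ times its admittance, so a spring, a damper, and an inerter have stiffnesses $k$, $cs$, and $bs^2$. Both stiffnesses and admittances combine by $+$ in parallel and by $:$ in series. Configurations are written with the same symbols and the element types $\mathsf k,\mathsf c,\mathsf b$.

The *branches* of a parallel connection are elements or series connections. The *parts* of a series connection are elements or parallel connections. The number of elements of $M$ is $|M|$. Two like elements directly in series or in parallel can be *merged* into one. *Degree* means McMillan degree, and *the axis* is $j\mathbb R\cup\{\infty\}$.

Only the following textbook facts [11] are used.

- The admittance and impedance of a circuit are positive-real.
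- Poles of a positive-real function on the axis are simple with positive residues. They cannot cancel in a sum, and removing them leaves a positive-real function. So does subtracting the minimum of the real part on the axis.
- A circuit without dampers has all its poles and zeros on the axis.
- A positive-real function of degree one is realizable with at most three elements.
- If a circuit realizes $F(s)$, exchanging springs and inerters gives a realization of $F(1/s)$. Also exchanging series and parallel gives a realization of $1/F(s)$, the *dual*.

## 3 Problem Formulation

After normalizing the leading coefficient of the denominator, the admittance and its stiffness are

$$
Y(s)=\frac{\alpha(s)}{sD(s)}=\frac{\alpha_3s^3+\alpha_2s^2+\alpha_1s+\alpha_0}{s(s^2+\beta_2s+\beta_1)},\qquad W=sY=\frac{\alpha}{D}. \tag{1}
$$

The hypothesis is that of [7].

**Assumption 1.** All $\alpha_i$ and $\beta_j$ are positive, $\alpha_1\alpha_2\ne\alpha_0\alpha_3$, and $\alpha$ and $D$ are coprime.

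Thus $Y$ has degree three, and its only pole or zero on the axis is the pole at $0$. Put

$$
\kappa=W(0),\qquad Y_b=Y-\kappa/s. \tag{2}
$$

The function $Y_b$ has degree two and denominator $D$. The problem is to decide when $Y$ is realizable with at most six elements, and to find a realization.

## 4 Main Results

Section 4.1 collects three tools. Section 4.2 treats circuits in which a parallel spring carries the whole pole at the origin, and Section 4.3 treats the rest. The theorems are stated in Section 4.4.

### 4.1 Basic Lemmas

**Lemma 1.** For $\mu\ge0$ and $\lambda=1/(1+\mu)$,

$$
X:(\mu X+M)=(1-\lambda)X+\big((\lambda X):(\lambda^2M)\big). \tag{3}
$$

Hence, for any element type $\mathsf x$, a circuit $\mathsf x:(\mathsf x+M)$ is equivalent to $\mathsf x+(\mathsf x:M)$ with rescaled values. Also, $(\mathsf k+\mathsf c):(\mathsf k+\mathsf c)$ is equivalent to $\mathsf k+\mathsf c$ or to $\mathsf k+\mathsf c+(\mathsf c:\mathsf k)$.

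*Proof.* Since $F:G=F-F^2/(F+G)$, both sides of (3) equal $X-\lambda X^2/(X+\lambda M)$. For the last claim, let $X$ be the first part and choose $\mu$ so that $M$ is a single element or is absent. If $M$ is present, apply the preceding claim to $(\lambda X):(\lambda^2M)$ and merge. ∎

**Lemma 2.** Let $f/A=f_1/A_1+f_2/A_2$, with all three fractions in lowest terms. If $\deg A_1+\deg A_2=\deg A+1$, then $A_1$ and $A_2$ divide $A$.

*Proof.* If $A_1$ and $A_2$ were coprime, the sum would have denominator $A_1A_2$, whose degree is too large. So their least common multiple has degree at most $\deg A$. It is a multiple of $A$, hence proportional to $A$. ∎

For $z\in\{0,\infty\}$, let $\mathcal R_z$ consist of the positive-real functions $F$ that are finite at $z$ and satisfy $\Re F(j\omega)\ge F(z)$ wherever $F(j\omega)$ is finite. A function $F$ is *regular* [3] if $F$ or $1/F$ lies in $\mathcal R_0\cup\mathcal R_\infty$.

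**Lemma 3.** Each class $\mathcal R_z$ is closed under $+$ and $:$, and so is the class of its reciprocals. In particular, adding a damper in series or in parallel preserves regularity, and every circuit without inerters has its admittance in $\mathcal R_\infty$.

*Proof.* Closure of $\mathcal R_z$ under $+$ is clear. For $c>0$, we have $\Re w\ge c$ exactly when $1/w$ lies in the closed disc with diameter $[0,1/c]$. The sum of two such discs is the disc with diameter $[0,1/c_1+1/c_2]$. This gives closure under $:$ when both values at $z$ are positive. Otherwise $F_1:F_2$ vanishes at $z$, and positive-realness suffices.

Taking reciprocals exchanges the two operations. Finally, positive constants belong to all four classes, and $k/s\in\mathcal R_\infty$. ∎

### 4.2 Realization After Complete Removal of the Pole at the Origin

Consider the four configurations

$$
\begin{aligned}
Q_a&=(\mathsf c:\mathsf b)+(\mathsf k:(\mathsf c+\mathsf b)), &\qquad Q_b&=(\mathsf c+\mathsf k):(\mathsf b+(\mathsf c:\mathsf k)),\\
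Q_c&=(\mathsf c:\mathsf k)+(\mathsf b:(\mathsf c+\mathsf k)), & Q_d&=(\mathsf c+\mathsf b):(\mathsf k+(\mathsf c:\mathsf b)).
\end{aligned}
$$

The configurations $Q_a,Q_b,Q_d$ realize $F$ exactly when $Q_c$ realizes $F(1/s)$, $1/F(1/s)$, $1/F(s)$, respectively.

**Lemma 4.** Let $F$ have degree two.

(a) If $F$ is regular, it is realizable with at most five elements.

(b) If $F$ is not regular, every circuit with at most five elements and admittance $F$ is one of $Q_a,\dots,Q_d$.

*Proof.* (a) By duality, assume $F\in\mathcal R_z$. Subtract $F(z)$, invert, and remove the pole at $z$. This uses at most two elements and leaves a positive-real function of degree one. These steps are the Foster preamble.

(b) Use induction on the number $n\le5$ of elements. Since $Q_a,\dots,Q_d$ have five elements, the induction hypothesis says that every admittance of degree two realized with fewer than $n$ elements is regular. In particular, no elements can be merged.

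The function $F$ has no pole or zero on the axis. One at $0$ or $\infty$ would make $F$ regular at once, and a pair at $\pm j\omega_0$ would make the real part of $F$ or $1/F$ constant.

By duality, assume that the circuit is a parallel connection. Then no branch is $\mathsf k$, $\mathsf b$, or $\mathsf k:\mathsf b$. No branch is a damper, by Lemma 3 and the induction hypothesis. No branch is $\mathsf x:(\mathsf x+\mathsf y)$, since Lemma 1 would give an $n$-element realization with a one-element branch.

So there are exactly two branches, and one has two elements. Replacing $s$ by $1/s$ if necessary, take it to be $\mathsf c:\mathsf k$. Since $F(\infty)\ne0$, no part of the other branch is a spring. That branch is therefore $\mathsf b:(\mathsf c+\mathsf k)$, $\mathsf c:(\mathsf k+\mathsf b)$, or $\mathsf c:\mathsf b$.

The first choice gives $Q_c$. In the second, both branches have impedance in $\mathcal R_0$, so $F$ is regular by Lemma 3.

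In the third, $G=1/F$ has the form $(c_1+k/s):(c_2+bs)$. Put $p=k/c_1$ and $q=c_2/b$. If $bk\le c_1c_2$, then $p\le q$ and

$$
\Re F(j\omega)=\frac1{c_1}\frac{\omega^2}{\omega^2+p^2}+\frac1{c_2}\frac{q^2}{\omega^2+q^2}\ge\min\Big\{\frac1{c_1},\frac1{c_2}\Big\}.
$$

If $bk>c_1c_2$, put $c=\min\{c_1,c_2\}$. Then

$$
\Re G(j\omega)=\frac{c_1c_2(c_1+c_2)+c_1b^2\omega^2+c_2k^2/\omega^2}{(c_1+c_2)^2-2bk+b^2\omega^2+k^2/\omega^2}\ge c,
$$

because the numerator minus $c$ times the denominator is at least $c\,(2bk-c(c_1+c_2))>0$. As $G(\infty)=c_1$ and $G(0)=c_2$, the function $F$ is regular in both cases. Only $Q_c$ remains. ∎

**Lemma 5.** An admittance $F$ of degree two is realized by $Q_c$ if and only if $F=(d_2s^2+d_1s+d_0)/(s^2+e_1s+e_0)$ with positive coefficients and

$$
e_0u^2-e_1d_0u+d_0^2=0,\qquad\text{where } v=d_2/e_1,\quad u=d_1-ve_0. \tag{4}
$$

The element values are given by $F=\big((d_0/e_0):(u/s)\big)+\big((vs):(ve_1+ve_0/s)\big)$.

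*Proof.* The two branches have admittances $u/(s+p)$ and $vs(e_1's+e_0')/(s^2+e_1's+e_0')$, with arbitrary positive parameters. If their sum is $F$, Lemma 2 gives $e_i'=e_i$ and $s^2+e_1s+e_0=(s+p)(s+q)$. The numerator of $F$ is then $u(s+q)+vs(e_1s+e_0)$. This gives the stated $u,v$ and $q=d_0/u$, and (4) says that $-q$ is a root of the denominator.

Conversely, (4) forces $u>0$, and the steps reverse with $q=d_0/u$ and $p=e_0/q$. ∎

### 4.3 Realization by the Remaining Structures

Three families of circuits are needed.

**Family I** has stiffness

$$
k_0+c_0s+\Big((k_1+c_1s):\Big(k_2+c_2s+\frac{bs^2}{1+\varepsilon s}\Big)\Big),\qquad
\begin{array}{l}k_1,c_1,k_2,b>0,\\ k_0,c_0,c_2,\varepsilon\ge0.\end{array} \tag{5}
$$

The last fraction is an inerter $b$, in series with a damper $b/\varepsilon$ when $\varepsilon>0$. The circuit has at most six elements exactly when at least two of $k_0,c_0,c_2,\varepsilon$ vanish.

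**Family II** consists of $(\mathsf c:\mathsf k)+T$ and $(\mathsf c:\mathsf b)+T$, where $T=(\mathsf k+\mathsf c):(\mathsf k+\mathsf b)$.

**Family III** consists of $E_1:E_i$ for $4\le i\le8$, together with $E_3:E_2$ and $E_3:E_3$. The blocks $E_i$ are listed in Table 1, whose other columns are used in Lemma 9.

*Table 1. The blocks. Here $A=s^n+a_{n-1}s^{n-1}+\dots+a_0$, and $\delta=a_1a_2-a_0$ when $n=3$.*

| Block | $n$ | $\gamma$ | $A/\gamma$ |
|---|---|---|---|
| $E_1=\mathsf k+\mathsf c$ | 1 | $1$ | $a_0+s$ |
| $E_2=\mathsf k+\mathsf c+\mathsf b$ | 2 | $1$ | $a_0+a_1s+s^2$ |
| $E_3=\mathsf k+(\mathsf c:\mathsf b)$ | 2 | $a_1s+a_0$ | $1+\big(\frac{s}{a_1}:\frac{s^2}{a_0}\big)$ |
| $E_4=\mathsf k+\mathsf c+(\mathsf k:\mathsf b)$ | 3 | $s^2+a_1$ | $\frac{a_0}{a_1}+s+\big(\frac{\delta}{a_1}:\frac{\delta s^2}{a_1^2}\big)$ |
| $E_5=\mathsf k+\mathsf b+(\mathsf c:\mathsf k)$ | 3 | $s+a_2$ | $\frac{a_0}{a_2}+s^2+\big(\frac{\delta s}{a_2^2}:\frac{\delta}{a_2}\big)$ |
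| $E_6=\mathsf k+\mathsf b+(\mathsf c:\mathsf b)$ | 3 | $a_1s+a_0$ | $1+\frac{s^2}{a_1}+\big(\frac{\delta s}{a_1^2}:\frac{\delta s^2}{a_0a_1}\big)$ |
| $E_7=\mathsf k+(\mathsf c:(\mathsf k+\mathsf b))$ | 3 | $s^2+\frac{\delta s}{a_2^2}+\frac{a_0}{a_2}$ | $a_2+\big(s:\frac{a_0a_2+a_2^2s^2}{\delta}\big)$ |
| $E_8=\mathsf k+(\mathsf b:(\mathsf k+\mathsf c))$ | 3 | $\frac{\delta s^2}{a_1^2}+s+\frac{a_0}{a_1}$ | $a_1+\big(s^2:\frac{a_0a_1+a_1^2s}{\delta}\big)$ |

**Lemma 6.** Let $Y$ satisfy Assumption 1. If $Y$ is realizable with at most six elements and $Y_b$ is not realizable with at most five, then $Y$ is realized by a circuit of Family I, II, or III with at most six elements.

*Proof.* Call a circuit *stiff* if its stiffness is positive at $s=0$. A parallel connection is stiff exactly when some branch is, and a series connection exactly when every part is. Call a circuit *split* if it is equivalent, with no more elements, to $\mathsf k+M$ with $M$ nonstiff or absent.

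By merging springs, a stiff parallel connection is split if all its stiff branches are. By Lemma 1, a spring in series with a split circuit is split. By induction, every stiff circuit with at most three elements is split, since a stiff series connection of that size has a single spring as a part.

*Normal form.* Take a realization of $Y$ with the fewest elements. No elements can be merged in it, or in any equivalent circuit of the same size. It is stiff. It is not split, since $M$ would then realize $Y_b$. So it has the form $M_0+S$, where $M_0$ may be absent and $S$ is a stiff series connection that is not split.

Every part of $S$ is split. Indeed, a part that is not split has a stiff branch that is not split, and so has at least five elements. The whole circuit would then be this part in series with a spring, giving $Y(\infty)=0$. After absorbing single springs into other parts by Lemma 1, we obtain

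$$
S=(\mathsf k+M_1):\dots:(\mathsf k+M_r),\qquad r\in\{2,3\},
$$

with the $M_i$ nonstiff, nonempty, and ordered by increasing size. Three restrictions apply.

- **(R1)** The circuit contains an inerter. Otherwise $Y$, and hence $Y_b$, lies in $\mathcal R_\infty$, and Lemma 4(a) realizes $Y_b$.
- **(R2)** The admittances of $M_0$ and $S$ have no pole on the axis except $0$. So the $M_i$ with $i\ge1$ are not all in $\{\mathsf b,\mathsf c+\mathsf b\}$. Also, $S$ contains a damper, since otherwise it would be equivalent to a spring.
- **(R3)** If $M_0$ is absent, the impedance of each $\mathsf k+M_i$ has no pole on the axis. So $M_i$ contains a damper and is not a series connection with a spring as a part.

*Case 1: $M_0$ is absent.* By (R3), after rewriting $\mathsf x:(\mathsf x+\mathsf y)$ with Lemma 1, the possible $M_i$ are:

- with one element, $\mathsf c$;
- with two, $\mathsf c+\mathsf b$ and $\mathsf c:\mathsf b$;
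- with three, $\mathsf c+(\mathsf c:\mathsf k)$, $\mathsf c+(\mathsf c:\mathsf b)$, $\mathsf c+(\mathsf k:\mathsf b)$, $\mathsf b+(\mathsf c:\mathsf k)$, $\mathsf b+(\mathsf c:\mathsf b)$, $\mathsf c:(\mathsf k+\mathsf b)$, and $\mathsf b:(\mathsf k+\mathsf c)$.

If $r=3$, every $M_i$ is a damper, contrary to (R1). So $r=2$.

Suppose $M_1=\mathsf c$. The choices $M_2=\mathsf c$ and $\mathsf c+(\mathsf c:\mathsf k)$ violate (R1). The choices $\mathsf c+\mathsf b$, $\mathsf c:\mathsf b$, and $\mathsf c+(\mathsf c:\mathsf b)$ give Family I. The other five give $E_1:E_4,\dots,E_1:E_8$.

Otherwise $|M_1|=|M_2|=2$, and (R2) leaves $E_3:E_2$ and $E_3:E_3$.

*Case 2: $M_0$ is present.* Now $r=2$, $|M_1|=1$, and $|M_0|+|M_2|\le3$.

Suppose $|M_2|=1$. If $M_1,M_2$ were both dampers, $S$ would be split by Lemma 1. They are not both inerters, by (R2). So $S=T$, and by (R2), $M_0$ is $\mathsf k$, $\mathsf c$, $\mathsf k+\mathsf c$, $\mathsf c:\mathsf k$, or $\mathsf c:\mathsf b$. The first three give Family I and the last two give Family II.

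Suppose $|M_2|=2$. By (R2), $M_0$ is $\mathsf k$ or $\mathsf c$, and the possibilities for $S$ are as follows.

| | $M_2=\mathsf c+\mathsf b$ | $M_2=\mathsf c:\mathsf b$ | $M_2=\mathsf c:\mathsf k$ | $M_2=\mathsf k:\mathsf b$ |
|---|---|---|---|---|
| $M_1=\mathsf c$ | Family I | Family I | violates (R1) | $*$ |
| $M_1=\mathsf b$ | violates (R2) | $*$ | $*$ | violates (R2) |

In the starred cases, the impedances of the two parts have degrees adding up to four, and they have no common pole. In the first row, one has a negative real pole and the other has poles only on the axis. In the second row, one has poles only at a pair $\pm j\omega_0$, where the admittance of the other part has positive real part.

So in these cases the admittance of $S$ has degree four. Since it already has a pole at $0$, adding $k/s$ or $c$ keeps the degree four. This contradicts Assumption 1. ∎

Each family is now decided by one identity. In Lemmas 7–9, $Y$ satisfies Assumption 1.

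**Lemma 7.** The stiffness $W$ has the form (5) if and only if

$$
\alpha=(K+Cs)D-m(s+p)^2(1+\varepsilon s) \tag{6}
$$

for some real $K,C$ and some $m,p>0$, $\varepsilon\ge0$, and there is $t>0$ such that the element values

$$
\begin{gathered}
k_0=K-tp,\qquad c_0=C-t,\qquad k_1=tp,\qquad c_1=t,\\
k_2=h\beta_1-tp,\qquad c_2=h\sigma-t,\qquad b=h(1-\varepsilon\sigma)
\end{gathered} \tag{7}
$$

have the signs required in (5). Here $h=t^2/m$ and $\sigma=\beta_2-\varepsilon\beta_1$. All realizations in Family I arise in this way.

*Proof.* Write $P=k_1+c_1s=t(s+p)$ and $L=1+\varepsilon s$, and let $N$ be the second part in (5). Then (5) equals

$$
k_0+c_0s+P-\frac{P^2L}{L(P+N)},
$$

where $L(P+N)$ is a quadratic with positive coefficients. If this expression is $\alpha/D$, then $L(P+N)=hD$ with $h>0$. This gives (6), with $m=t^2/h$ and $K+Cs=k_0+c_0s+P$. Comparing

$$
L(P+N)=\big(k_1+k_2+(c_1+c_2)s\big)L+bs^2\quad\text{with}\quad D=(\beta_1+\sigma s)L+(1-\varepsilon\sigma)s^2
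$$

gives (7). Conversely, (7) gives $L(P+N)=hD$, and then (6) says that (5) equals $\alpha/D$. ∎

**Remark 1.** The six cases with two vanishing parameters are read off as follows.

- If $\varepsilon=0$, then (6) says that $C=\alpha_3$, $m=K+\alpha_3\beta_2-\alpha_2$, $2mp=\beta_2K+\alpha_3\beta_1-\alpha_1$, and
$$
(\beta_2K+\alpha_3\beta_1-\alpha_1)^2=4(K+\alpha_3\beta_2-\alpha_2)(\beta_1K-\alpha_0). \tag{8}
$$
The cases $c_0=0$, $c_2=0$, $k_0=0$ correspond to $t=\alpha_3$, $m/\beta_2$, $K/p$.
- If $k_0=c_0=0$, then $\alpha=(s+p)\big(tD-m(s+p)(1+\varepsilon s)\big)$. So $-p$ is a root of $\alpha$, $t=\alpha'(-p)/D(-p)$, and $m,\varepsilon$ follow by division.
- In the other two cases, $c_2=0$ gives $t=m/\sigma$. Reducing (6) modulo $D$ determines $m$ and leaves one equation in $p,\varepsilon$. The second equation is $c_0=0$ or $k_0=0$.

For Family II, a circuit $T$ has stiffness $(k+cs)(k'+bs^2)/(k+k'+cs+bs^2)$, which is in lowest terms. Those with denominator proportional to $D$ are exactly

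$$
T_{v,x}=\big(v(\beta_1-x)+v\beta_2s\big):\big(vx+vs^2\big)=\frac{v(\beta_2s+\beta_1-x)(s^2+x)}{D}, \tag{9}
$$

where $v>0$ and $0<x<\beta_1$.

**Lemma 8.** Put $\nu=1$ for $(\mathsf c:\mathsf k)+T$ and $\nu=2$ for $(\mathsf c:\mathsf b)+T$. The configuration realizes $Y$ if and only if $D=(s+p)(s+q)$ with $p,q>0$ and

$$
\alpha=us^\nu(s+q)+v(\beta_2s+\beta_1-x)(s^2+x) \tag{10}
$$

with $u,v>0$ and $0<x<\beta_1$. The branches have stiffnesses $(us^{\nu-1}):(us^\nu/p)$ and $T_{v,x}$.

*Proof.* The first branch has stiffness $us^\nu/(s+p)$ with arbitrary $u,p>0$. By Lemma 2, the denominators of both branches divide $D$. So the realizations are exactly the decompositions $W=us^\nu/(s+p)+T_{v,x}$, and multiplying by $D$ gives (10). ∎

Three coefficients of (10) determine $u,v,x$, and the fourth is the equation to be checked:

$$
\begin{aligned}
\nu=1:&\quad v=\frac{\alpha_3}{\beta_2},\quad u=\frac{\alpha_2\beta_2+\alpha_1-\alpha_3\beta_1}{\beta_2+q},\quad x=\frac{\alpha_1-uq}{\alpha_3};\\
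\nu=2:&\quad x=\beta_1-\frac{\alpha_0\beta_2}{\alpha_1},\quad v=\frac{\alpha_1}{\beta_2x},\quad u=\alpha_3-v\beta_2.
\end{aligned}
$$

For Family III, the key fact is that each block is determined up to scale by the numerator of its stiffness. A monic polynomial $A$ of degree $n\le3$ is *Hurwitz* if its coefficients are positive and, when $n=3$, $\delta>0$.

**Lemma 9.** A configuration of Family III realizes $Y$ if and only if $\alpha$ has monic Hurwitz divisors $A_1,A_2$, of the degrees listed for its two blocks, such that

$$
D=u_1\gamma_1\frac{\alpha}{A_1}+u_2\gamma_2\frac{\alpha}{A_2}\qquad\text{for some }u_1,u_2>0. \tag{11}
$$

Here $\gamma_i$ is formed from $A_i$ by the corresponding row of Table 1. The element values of that block are those in the last column, divided by $u_i$.

*Proof.* Each row of Table 1 is an identity, checked by multiplying by $\gamma$. For the last two rows, use

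$$
A-a_2\gamma=s(s^2+a_0/a_2)\qquad\text{and}\qquad A-a_1\gamma=s^2(s+a_0/a_1),
$$

respectively. Each $A/\gamma$ is in lowest terms, because the series term, when present, has exact denominator $\gamma$.

The $n+1$ element values of $A/(u\gamma)$ are monomials in $n+1$ independent positive parameters. These are $u,a_0,\dots,a_{n-1}$ when $n\le2$, and $u,a_0,\delta$ and one of $a_1,a_2$ when $n=3$. In every row, the parameters can be recovered one at a time from arbitrary positive element values. For example, in $E_5$ the inerter gives $u$, the two elements in series give $a_2$ and $\delta$, and the remaining spring gives $a_0$.

The stiffnesses of the blocks of a given type are therefore exactly the functions $A/(u\gamma)$ with $A$ Hurwitz and $u>0$. A series connection of two blocks realizes $Y$ exactly when

$$
\frac D\alpha=\frac{u_1\gamma_1}{A_1}+\frac{u_2\gamma_2}{A_2}.
$$

In Family III, $\deg A_1+\deg A_2=4$. So $A_1$ and $A_2$ divide $\alpha$ by Lemma 2, and the equation is (11). ∎

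For each of the finitely many choices of divisors, (11) is a linear system in $u_1,u_2$.

### 4.4 Summary

**Theorem 1.** An admittance (1) satisfying Assumption 1 is realizable by a series-parallel damper-spring-inerter circuit with at most six elements if and only if one of the following holds:

1. $Y_b$ is regular.
2. One of $Y_b(s)$, $Y_b(1/s)$, $1/Y_b(s)$, $1/Y_b(1/s)$ satisfies the condition of Lemma 5.
3. The condition of Lemma 7 holds with at least two of $k_0,c_0,c_2,\varepsilon$ equal to zero.
4. The condition of Lemma 8 holds for $\nu=1$ or $\nu=2$.
5. The condition of Lemma 9 holds for a configuration of Family III.

Under Condition 1, a realization is the spring $\kappa$ in parallel with the circuit obtained from $Y_b$ by the Foster preamble. Under Conditions 2–5, it is the corresponding circuit of Table 2, with the element values given in the lemma.

*Proof.* By Lemmas 4(a), 5, and 7–9, each condition gives the stated realization, which has at most six elements.

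Conversely, let $Y$ be realizable with at most six elements. If $Y_b$ is realizable with at most five, Lemmas 4(b) and 5 give Condition 1 or 2. Otherwise, Lemmas 6–9 give Condition 3, 4, or 5. ∎

*Table 2. The nineteen configurations.*

| Circuit | Figure in [7] | Test |
|---|---|---|
| Spring $\kappa$ in parallel with $Q_a,\dots,Q_d$ | 2(a)–(d) | Lemma 5 |
| (5) with $c_0=\varepsilon=0$; $c_0=c_2=0$; $c_2=\varepsilon=0$ | 3(a); 3(b); 3(c) | Lemma 7 |
| (5) with $k_0=\varepsilon=0$; $k_0=c_2=0$; $k_0=c_0=0$ | 4(a); 4(b); 5(a) | Lemma 7 |
| $(\mathsf c:\mathsf k)+T$; $(\mathsf c:\mathsf b)+T$ | 4(c); 4(d) | Lemma 8 |
| $E_1:E_4,\dots,E_1:E_8$; $E_3:E_2$; $E_3:E_3$ | 5(b)–(f); 5(g); 5(h) | Lemma 9 |

**Remark 2.** Theorem 1 is [7, Theorem 3] in different variables. Apart from regularity, each condition there is a necessary and sufficient test for one configuration, and Table 2 gives such a test for the same configuration. The five-element cases allowed in Figs. 3(a), 4(a), and 5(a) of [7] are the cases of (5) with three vanishing parameters. The four versions of (4) are Conditions 2–5 of [7, Lemma 4]. Equation (8) is equation (10a) of [7], and it becomes (4a) when written in terms of $m$.

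The remaining expanded polynomials of [7] are neither used nor rederived here, and in the arXiv version some cannot be taken verbatim. The symbol $\Delta_y$ in Lemma 13 there is undefined. Also, for the circuit with stiffness $\big(1+(\frac s3:\frac{s^2}2)\big):(3+4s+s^2)$, the unknowns of Lemma 20 there are $x=y=1$. They satisfy (32c) only after the sign of the last term of $\Psi_2$ is reversed.

The criterion can be shortened further.

**Theorem 2.** Under Assumption 1, the equivalence in Theorem 1 remains true if $E_1:E_4$, $E_1:E_7$, and $E_3:E_3$ are omitted from Condition 5 and Condition 3 is replaced by the following.

**3′.** $Y$ is positive-real, $Y_b(0)<Y_b(\infty)$, and $\Re Y(j\omega)$ attains its minimum at some $\omega_0\in(0,\infty)$ with $\Im Y(j\omega_0)\le0$.

Under Condition 3′, $Y$ is realized by (5) with $c_2=\varepsilon=0$, where $k_0$ or $c_0$ may vanish.

*Proof.* See Appendix A. ∎

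## 5 Examples of Circuit Synthesis

**Example 1.** Take $Y=(6s^3+13s^2+17s+10)/(7s^3+13s^2+15s)$ from [7, Example 1]. For $k_0=c_0=0$, Remark 1 gives $p=t=1$, $m=5/7$, and $\varepsilon=1/5$. Then (7) recovers the realization found there:

$$
W=(1+s):\big(2+s+(5s:s^2)\big).
$$

For $c_2=\varepsilon=0$, equation (8) becomes $12299K^2-13902K+2799=0$. Its larger root gives another six-element realization:

$$
W\approx0.5934+0.5325s+\big((0.2748+0.3246s):(0.0998+0.1748s^2)\big).
$$

**Example 2.** Let $\alpha=(s+1)(s^2+s+1)$ and $D=s^2+6s+11$. Since $D=(s^2+s+1)+5(s+2)$, Lemma 9 applies to $E_1:E_5$ and gives

$$
W=(1+s):\Big(\frac1{10}+\frac{s^2}5+\Big(\frac{3s}{20}:\frac3{10}\Big)\Big).
$$

Here $\Re Y(j\omega)=(\omega^4-\omega^2+16)/(\omega^4+14\omega^2+121)$ is least only at $\omega^2=6\sqrt2-7$, where $\Im Y(j\omega)>0$ for $\omega>0$. For large $\omega$, the real part of $1/Y_b(j\omega)$ is below both of its end values, $121/16$ and $1$. So Conditions 1 and 3′ both fail, and the circuits with a shared pole cannot all be dropped.

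## 6 Conclusion

Under Assumption 1, the six-element series-parallel problem reduces to a five-element biquadratic problem and three families of circuits. The families are decided by the identities (6), (10), and (11), which also give the element values. This proves the characterization of [7] for all nineteen configurations. Apart from the Foster preamble, eleven of them suffice.

## Appendix A: Proof of Theorem 2

The notation (2) is also used here for subcircuits. Write $g(\omega)=\Re Y(j\omega)=\Re Y_b(j\omega)$, so that $g(0)=Y_b(0)$ and $g(\infty)=Y_b(\infty)$.

*Step 1: Condition 3′ is sufficient.* Suppose that $g(0)<g(\infty)$ and that $g$ attains its minimum $g_0\ge0$ at $\omega_0\in(0,\infty)$. Put $x=\omega_0^2$. The function $(g(\omega)-g_0)|D(j\omega)|^2$ is a quadratic in $\omega^2$ with a double zero at $x$, so it equals $(g(\infty)-g_0)(\omega^2-x)^2$. Setting $\omega=0$ gives

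$$
x^2=\beta_1^2\,\frac{g(0)-g_0}{g(\infty)-g_0}\le\beta_1^2\,\frac{g(0)}{g(\infty)}<\beta_1^2. \tag{A.1}
$$

Put $k_0=\Re W(j\omega_0)=-\omega_0\Im Y(j\omega_0)$. Then $W-k_0-g_0s$ vanishes at $\pm j\omega_0$. It therefore equals $(s^2+x)\ell/D$, where $\ell$ is linear with leading coefficient $g(\infty)-g_0>0$. Taking imaginary parts gives

$$
\omega\,(g(\omega)-g_0)=(x-\omega^2)\,\Im\frac{\ell(j\omega)}{D(j\omega)}.
$$

The left side has a double zero at $\omega_0$, so $\ell(j\omega_0)$ is a real multiple of $D(j\omega_0)$. Hence $\ell=v(\beta_2s+\beta_1-x)$ with $v>0$, and

$$
W=k_0+g_0s+T_{v,x}.
$$

Under Condition 3′ we have $k_0\ge0$, so this is the required realization.

*Step 2: The three omitted configurations have regular $Y_b$.* For $E_1:E_4$, both blocks have admittance in $\mathcal R_\infty$, and Lemma 3 applies. For $E_3:E_3$, we have $W=\kappa+O(s^2)$ near $0$, so $Y_b(0)=0$ and $Y_b\in\mathcal R_0$.

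For a stiff circuit with nonconstant stiffness $W$, define

$$
W^\sharp=\frac{s}{1/\kappa-1/W}=\kappa s+\frac{\kappa^2}{Y_b}.
$$

The first expression shows that $(W_1:W_2)^\sharp=W_1^\sharp:W_2^\sharp$. The second shows that $W^\sharp\in\mathcal R_0$ exactly when $1/Y_b\in\mathcal R_0$. This holds for $E_1$ and $E_7$, where $1/Y_b$ is finite at $0$ and has constant real part on the axis. By Lemma 3, it holds for $E_1:E_7$.

*Step 3: Every circuit (5) realizing $Y$ satisfies Condition 1 or 3′.* Adding a parallel spring and damper preserves each of these two conditions. Apply (3) with $X=k_1+c_1s$ and $\mu=\min\{k_2/k_1,c_2/c_1\}$. It then suffices to treat (5) with $k_0=c_0=0$ and with $k_2=0$ or $c_2=0$. This reduction changes $Y_b$ only by a constant, so its degree and denominator are unchanged.

If $k_2=0$, then $Y_b$ is the admittance of a circuit with at most five elements, only two of them reactive. It is regular by Lemma 4(b).

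Now let $k_2>0$ and $c_2=0$. Put $\theta=k_2/(k_1+k_2)$, so that $\kappa=\theta k_1$ and $g(0)=W'(0)=\theta^2c_1$. If $\varepsilon=0$, then $g(0)<c_1=g(\infty)$ and $Y$ vanishes at $j\sqrt{k_2/b}$, so Condition 3′ holds. If $\varepsilon>0$, put $c=b/\varepsilon$. Then

$$
g(\infty)=\frac{c_1c}{c_1+c},\qquad \beta_1=\frac{k_1+k_2}{\varepsilon(c_1+c)}.
$$

Suppose first that $k_2c_1\ge k_1c$. The images of the two parts under $\sharp$ are

$$
X=\frac{k_1^2}{c_1}+k_1s\qquad\text{and}\qquad \frac{k_2}{k_1}X+\rho+\frac{k_2^2}{bs},\qquad\text{where }\rho=\frac{k_2^2}{c}-\frac{k_1k_2}{c_1}\ge0.
$$

Applying (3), in which now $\lambda=1-\theta$, and subtracting $\kappa s$ gives

$$
\frac{\kappa^2}{Y_b}=\frac{\theta k_1^2}{c_1}+\Big((\lambda X):\Big(\lambda^2\rho+\frac{\lambda^2k_2^2}{bs}\Big)\Big).
$$

The last term has degree two and is the admittance of a circuit with at most four elements. By Lemmas 4(b) and 3, $Y_b$ is regular.

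Suppose instead that $k_2c_1<k_1c$. Then $\theta<c/(c_1+c)$, so $g(0)<g(\infty)$. If $Y_b$ is not regular, $g$ attains its minimum at some $\omega_0\in(0,\infty)$, and (A.1) gives

$$
x^2\le\frac{k_2^2}{\varepsilon^2c(c_1+c)}<\frac{k_2^2}{b^2}.
$$

At $j\omega_0$, the stiffnesses of the two parts have real parts $k_1>0$ and $k_2-bx/(1+\varepsilon^2x)>0$. Hence $\Re W(j\omega_0)>0$, that is, $\Im Y(j\omega_0)<0$. So Condition 3′ holds.

Steps 1–3 and Theorem 1 prove Theorem 2. ∎
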